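\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\def\d{\,\mathrm{d}}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\bg}{\boldsymbol\gamma}
\newcommand{\x}{\mathbf x}
\newcommand{\icx}{\precsim_{\rm icx}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Equity between Independence and Full Ambiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Equity in public risk allocation is known to be unfavorable to a catastrophe-averse planner in two opposite situations: when losses are independent, and when their dependence is completely unknown. We ask what happens in between, for a planner who knows the marginals and guards against joint laws close to a conditionally independent benchmark in $\phi$-divergence, where $\phi$ is differentiable and strictly convex. For bounded losses and affine, single-crossing protection, we prove that the conflict with equity holds for all populations and benchmarks if and only if the derivative of the conjugate of $\phi$ is absolutely monotone. Relative entropy, its reverse, and the Hellinger and Jensen--Shannon divergences qualify; the Pearson and Jeffreys divergences do not. Among power divergences, the conflict holds exactly up to order one, even if only independent benchmarks are allowed. When it fails, a partially confident planner can strictly prefer equity although both extreme planners strictly reject it. With binary losses, the conflict holds for every such $\phi$. If single crossing is weakened to stochastic dominance, it fails for every such $\phi$.
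\end{abstract}

\section{Introduction}

A planner who allocates protection against a disaster usually has a model of the joint losses and some doubts about it. As a motivating example, suppose that a retrofitting budget is to be divided among $n$ buildings. Engineers describe the damage to each building as a function of its reinforcement and of the intensity of an earthquake, and they treat the buildings as independent given the intensity. The planner accepts the resulting damage distribution of each building but suspects that the joint law is wrong. She takes other dependence structures seriously, and less so the further they are from the engineers' model. If she is averse to large total losses, does she pay a price for dividing the budget evenly?

The answer is known at two extremes.
\begin{itemize}
\item \textbf{Independence.} \cite{K80} showed that equalizing independent risks of death conflicts with catastrophe aversion. The underlying inequality for Bernoulli sums goes back to \cite{H56}. \cite{BRT18} examined the conflict under specified correlations.
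\item \textbf{Full ambiguity.} \cite{BLMW26} allowed every dependence structure. Building on \cite{CLLW22}, they showed that when loss distributions are affine in resources, equity enlarges the set of possible laws of any symmetric aggregate.
\end{itemize}
Since both extremes give the same verdict, one expects it to hold in between, but the existing arguments do not show this. The proof under full ambiguity permutes the individuals at random. This makes independent losses dependent, so it can move a joint law away from the benchmark. \citet[Section 5.3]{BLMW26} also treat variational preferences whose penalty is the same for all allocations. A penalty for departing from a benchmark is of a different kind, because the benchmark moves with the allocation.

This paper answers the question for the divergence preferences of \cite{MMR06}, which include the multiplier preferences of \cite{HS01}, and for the corresponding divergence balls. The answer depends on the divergence. Section \ref{sec:model} sets up the model, with bounded losses, affine protection, and a differentiable and strictly convex generator $\phi$. In Section \ref{sec:main}, we assume that protection moves probability from above some loss level to below it. The conflict then holds for all conditionally independent benchmarks if and only if $(\phi^*)'$ is absolutely monotone (Theorems \ref{th:persist}--\ref{th:char}). For power divergences, relative entropy is the exact boundary, already under independence (Theorem \ref{th:power}). In Section \ref{sec:keeney}, we show that with binary losses and convex disutility every $\phi$ preserves the conflict (Theorem \ref{th:keeney}). In Section \ref{sec:further}, we show that no $\phi$ does so if protection is only assumed to reduce losses stochastically, and that for relative entropy and finitely many loss levels our assumption on protection is necessary (Propositions \ref{prop:st}--\ref{prop:kl}). The longer constructions are in Appendix \ref{sec:app}.

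The planner's criterion is a regularized multi-marginal transport problem, used in risk management by \cite{GY18}. The closest comparison of marginals that we know of follows from Theorem 1 and Proposition 4 of \cite{F19}: for a positive definite Gibbs kernel, replacing two marginals by their average lowers the entropic transport cost. Our comparison assumes supermodularity and single crossing in place of positive definiteness. It covers partial transfers, any number of marginals, a common factor and other divergences. \cite{LL26} interpolate between a reference and a worst-case dependence by a weighted average. Such an average inherits any ranking on which the two extremes agree, whereas divergence preferences need not.

\section{General model}\label{sec:model}

\subsection{Allocations and the benchmark}

There are $n\ge2$ individuals, whose losses lie in a compact interval $I$. The interval is arbitrary, and negative losses can be removed by translation. A \emph{technology} consists of finitely many hazard states $s$, with probabilities $\lambda_s>0$, and two laws $F_0^s,F_1^s$ on $I$ for each state. In state $s$, an individual with resources $\theta\in[0,1]$ has the loss distribution
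$$F^s_\theta=\theta F_1^s+(1-\theta)F_0^s.$$
The \emph{benchmark} for an allocation $\bt\in[0,1]^n$ is the law
$$P_{\bt}=\sum_s\lambda_s\,F^s_{\theta_1}\otimes\dots\otimes F^s_{\theta_n}$$
on $I^n$. With one state, the benchmark is independence and we omit $s$. A state is \emph{neutral} if $F_0^s=F_1^s$.

As in \cite{BLMW26}, $\bt$ is \emph{more equitable} than $\bg$, written $\bt\le_m\bg$, if it is majorized by $\bg$. Equivalently, $\bt$ arises from $\bg$ by finitely many transfers
\begin{equation}\label{eq:transfer}
(\gamma_i,\gamma_j)\mapsto\big((1-\tau)\gamma_i+\tau\gamma_j,\ \tau\gamma_i+(1-\tau)\gamma_j\big),\qquad\tau\in[0,1];
\end{equation}
see Lemma 2.B.1 of \cite{MOA11}.

\subsection{Divergences}

Throughout, a \emph{generator} is a strictly convex and differentiable function $\phi$ on $(0,\infty)$ with $\phi(1)=\phi'(1)=0$. Put $\phi(0)=\phi(0+)$ and $b=\phi'(\infty)\in(0,\infty]$. If $Q=kP+Q^\perp$ is the Lebesgue decomposition, then
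$$D_\phi(Q\|P)=\int\phi(k)\d P+b\,Q^\perp(I^n).$$
For $z<b$, define
$$g(z)=\phi^*(z)=\sup_{t\ge0}\{tz-\phi(t)\},\qquad \kappa(z)=g'(z).$$
The supremum is attained at $t=\kappa(z)$. The function $\kappa$ equals $(\phi')^{-1}$ on the range of $\phi'$ and is zero to the left of that range. It is continuous and increasing, with $\kappa(-\infty)=0$ and $\kappa(0)=1$, and it is strictly increasing where it is positive. We use the standard formula (e.g., \citealp[Section 2]{LMS18})
\begin{equation}\label{eq:dual}
D_\phi(Q\|P)=\sup\Big\{\int z\d Q-\int g(z)\d P:\ z\in C(I^n),\ z<b\Big\}.
\end{equation}

\subsection{Degrees of aggregate ambiguity}

Let $\Pi(P)$ be the set of laws on $I^n$ with the same one-dimensional marginals as $P$. For an aggregation function $H$ and $r\in[0,\infty]$, define
$$\D_H^r(\bt)=\{Q\circ H^{-1}:\ Q\in\Pi(P_{\bt}),\ D_\phi(Q\|P_{\bt})\le r\}.$$
At $r=0$ only the benchmark remains, and at $r=\infty$ we obtain the aggregation set of \cite{BLMW26}. We write $\mathcal M_1\icx\mathcal M_2$ if each law in $\mathcal M_1$ is smaller in increasing convex order than some law in $\mathcal M_2$. Set inclusion would be too strong a comparison here, since at $r=0$ the sets are singletons.

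A planner with divergence preferences and disutility $c:I^n\to\R$ minimizes $W_c(P_{\bt})$, where
$$W_c(P)=\sup_{Q\in\Pi(P)}\Big\{\int c\d Q-D_\phi(Q\|P)\Big\}.$$
Her confidence in the benchmark is expressed by the scale of $\phi$. When $c(\x)=\ell(\sum_ix_i)$, we write $V_\ell(\bt)=W_c(P_{\bt})$.

Let $\mathcal S$ be the cone of continuous symmetric functions $c$ on $I^n$ that are supermodular, that is, $c(\x\vee\mathbf y)+c(\x\wedge\mathbf y)\ge c(\x)+c(\mathbf y)$. It contains every convex function of the sum. It also contains $\ell\circ H$ whenever $H\in\mathcal S$ is increasing and $\ell:\R\to\R$ is increasing and convex.

\section{Main results}\label{sec:main}

\subsection{Persistence of the conflict}

An ordered pair of laws is \emph{single crossing} if it can be written as $(C+A,C+B)$ for nonnegative measures $A,B,C$, where $A$ is concentrated on $(-\infty,x_0]$ and $B$ on $[x_0,\infty)$ for some $x_0$.

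\begin{assumption}\label{as:sc}
In each state, $(F_1^s,F_0^s)$ is single crossing.
\end{assumption}

Thus protection makes all losses above some level less likely and all losses below it more likely. This holds if $F_1^s$ is below $F_0^s$ in likelihood ratio order. It also holds for nonnegative losses that full protection eliminates, that is, when $F_1^s=\delta_0$.

A function is \emph{absolutely monotone} if it is smooth and its derivatives of all orders $j\ge0$ are nonnegative. Write $\Delta_hf(t)=f(t+h)-f(t)$. By Bernstein's theorems \citep[Chapter IV]{W41}, absolute monotonicity of $\kappa$ on $(-\infty,b)$ is equivalent to nonnegativity of all differences $\Delta_h^j\kappa$ with $j\ge0$ and $h>0$. It is also equivalent to a representation
\begin{equation}\label{eq:bern}
\kappa(z)=\int e^{\xi z}\mu(\mathrm d\xi),\qquad\text{and hence}\qquad g(z)=\int\frac{e^{\xi z}-1}{\xi}\,\mu(\mathrm d\xi).
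\end{equation}
Here $\mu$ is a probability measure on $(0,\infty)$, because $\kappa(0)=1$ and $\kappa(-\infty)=0$. The condition does not depend on the scale of $\phi$. It says that the utility $x\mapsto-g(-x)$ associated with $\phi$ by \cite{BT07} is mixed risk averse in the sense of \cite{CP96}.

\begin{theorem}\label{th:persist}
Suppose that Assumption \ref{as:sc} holds, $\kappa$ is absolutely monotone, and $\bt\le_m\bg$. For every $Q\in\Pi(P_{\bg})$ there is $Q'\in\Pi(P_{\bt})$ such that
\begin{equation}\label{eq:main}
D_\phi(Q'\|P_{\bt})\le D_\phi(Q\|P_{\bg})\quad\text{and}\quad\int c\d Q'\ge\int c\d Q\ \text{ for all }c\in\mathcal S.
\end{equation}
Consequently, $W_c(P_{\bg})\le W_c(P_{\bt})$ for all $c\in\mathcal S$, and $\D_H^r(\bg)\icx\D_H^r(\bt)$ for all increasing $H\in\mathcal S$ and all $r\in[0,\infty]$.
\end{theorem}

The proof averages the dual variable in \eqref{eq:dual} rather than the joint law. For a fixed $\tau\in[0,1]$, let
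$$Tz(\x)=(1-\tau)z(x_1,x_2,x_3,\dots)+\tau z(x_2,x_1,x_3,\dots).$$

\begin{lemma}\label{lem:key}
Let $\kappa$ be absolutely monotone and let $(F,G)$ be single crossing. Put $F'=(1-\tau)F+\tau G$ and $G'=\tau F+(1-\tau)G$. For every continuous supermodular $z:I^2\to(-\infty,b)$,
$$\int g(Tz)\d(F\otimes G)\le\int g(z)\d(F'\otimes G').$$
\end{lemma}

\begin{proof}
Write $F=C+A$ and $G=C+B$. Then $F'=C+A'$ and $G'=C+B'$, where $A'=(1-\tau)A+\tau B$ and $B'=\tau A+(1-\tau)B$. Convexity gives $g(Tz)\le T(g(z))$, so
$$\int g(Tz)\d(C\otimes C+A\otimes C+C\otimes B)\le\int g(z)\d(C\otimes C+A'\otimes C+C\otimes B').$$
It remains to prove
\begin{equation}\label{eq:block}
\int g(Tz)\d(A\otimes B)\le\int g(z)\d(A'\otimes B').
\end{equation}
The two measures have the same mass, which we may assume is positive. By \eqref{eq:bern} and Fubini's theorem, it suffices to prove \eqref{eq:block} with $e^{\xi z}$ in place of $g(z)$, for each $\xi>0$.

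Put $Z_{AB}=\int e^{\xi z}\d(A\otimes B)$, and define $Z_{BA},Z_{AA},Z_{BB}$ in the same way. For $x,x'\le x_0\le y,y'$, supermodularity gives $z(x,x')+z(y,y')\ge z(x,y')+z(y,x')$. Exponentiating and integrating yields $Z_{AA}Z_{BB}\ge Z_{AB}Z_{BA}$, a case of the composition formula in \cite{K68}. By the weighted arithmetic--geometric mean inequality and then H\"older's inequality,
\begin{align*}
\int e^{\xi z}\d(A'\otimes B')&=(1-\tau)^2Z_{AB}+\tau^2Z_{BA}+\tau(1-\tau)(Z_{AA}+Z_{BB})\\
&\ge Z_{AB}^{(1-\tau)^2}Z_{BA}^{\tau^2}(Z_{AA}Z_{BB})^{\tau(1-\tau)}\\
&\ge Z_{AB}^{1-\tau}Z_{BA}^{\tau}\ge\int e^{\xi Tz}\d(A\otimes B).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:persist}]
It suffices to treat one transfer \eqref{eq:transfer}, between individuals $1$ and $2$ with $\gamma_1\ge\gamma_2$. Write $P=P_{\bg}$ and $P'=P_{\bt}$. If $D_\phi(Q\|P)=\infty$, exchange the two coordinates with probability $\tau$, as in \cite{CLLW22}. Assume now that $D_\phi(Q\|P)<\infty$.

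If $(F_1^s,F_0^s)=(C+A,C+B)$, then
$$(F^s_{\gamma_1},F^s_{\gamma_2})=\big(\tilde C+(\gamma_1-\gamma_2)A,\ \tilde C+(\gamma_1-\gamma_2)B\big),\qquad\tilde C=C+\gamma_2A+(1-\gamma_1)B,$$
so this pair is single crossing. Apply Lemma \ref{lem:key} for each $s$ and each $(x_3,\dots,x_n)$, and integrate. For every continuous supermodular $w<b$ on $I^n$, this gives
\begin{equation}\label{eq:lift}
\int g(Tw)\d P\le\int g(w)\d P'.
\end{equation}

Let $Q'$ range over all laws on $I^n$. Let $z<b$ be continuous, let $c\in\mathcal S$, and let $v(\x)=\sum_iv_i(x_i)$ be continuous and additive. Define
$$\mathcal L(Q';z,c,v)=\int(z-c+v)\d Q'+\int c\d Q-\int(v+g(z))\d P'.$$
By \eqref{eq:dual}, the supremum over $(z,c,v)$ equals $D_\phi(Q'\|P')$ if $Q'\in\Pi(P')$ and $Q'$ satisfies the second condition in \eqref{eq:main}. Otherwise the supremum is infinite. The function $\mathcal L$ is affine and continuous in $Q'$ on a weakly compact convex set, and it is concave and continuous in $(z,c,v)$. By the minimax theorem of \cite{S58}, it is therefore enough to show that $\min_{Q'}\mathcal L\le D_\phi(Q\|P)$ for each fixed $(z,c,v)$.

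Put $m=\min(z-c+v)$ and $w=c-v+m$. Then $w$ is supermodular and $w\le z$. Since $c-w$ is additive and $Tc=c$, the marginal constraints give
$$\int(c-w)\d P'=\int T(c-w)\d P=\int(c-Tw)\d Q.$$
Using the monotonicity of $g$, then \eqref{eq:lift} and \eqref{eq:dual}, we obtain
$$\min_{Q'}\mathcal L=\int Tw\d Q-\int g(z)\d P'\le\int Tw\d Q-\int g(Tw)\d P\le D_\phi(Q\|P).$$
This proves \eqref{eq:main}. The two consequences follow from the definitions.
\end{proof}

Under independence, the result extends to the convex protection considered in Theorem 1 of \cite{BLMW26}.

\begin{corollary}
Let $(F_\theta)$ be laws on $I$, indexed by an interval, whose cdfs are pointwise convex in $\theta$. Suppose that $(F_\theta,F_{\theta'})$ is single crossing for $\theta>\theta'$, and let $P_{\bt}=\bigotimes_iF_{\theta_i}$. If $\kappa$ is absolutely monotone, then the conclusions of Theorem \ref{th:persist} hold with $c$ restricted to increasing members of $\mathcal S$.
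\end{corollary}

\begin{proof}
For one transfer, the preceding proof gives \eqref{eq:main} with $F_{\theta_1},F_{\theta_2}$ replaced by the corresponding mixtures of $F_{\gamma_1}$ and $F_{\gamma_2}$. By convexity, these mixtures are stochastically smaller than $F_{\theta_1}$ and $F_{\theta_2}$. They are therefore mapped to $F_{\theta_1}$ and $F_{\theta_2}$ by Markov kernels that only move upwards. Apply these kernels independently to the two coordinates. Expectations of increasing functions do not fall, and the divergence does not rise, by the data processing inequality.
\end{proof}

\subsection{The divergences that preserve the conflict}

All counterexamples with convex disutility will compare the allocations
$$\bg^*=(1,0,\tfrac12,\dots,\tfrac12)\qquad\text{and}\qquad\bt^*=(\tfrac12,\dots,\tfrac12).$$
For every bounded symmetric $f$, expanding $F^s_{1/2}\otimes F^s_{1/2}$ gives
\begin{equation}\label{eq:sigma}
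\int f\d P_{\bt^*}-\int f\d P_{\bg^*}=\frac14\sum_s\lambda_s\int f\d\sigma^s,\qquad\sigma^s=(F_0^s-F_1^s)^{\otimes2}\otimes(F^s_{1/2})^{\otimes(n-2)}.
\end{equation}

\begin{definition}[Reversal]
A technology admits a \emph{reversal} if $V_\ell(\bt^*)<V_\ell(\bg^*)$ for some $n$ and some increasing convex $\ell$.
\end{definition}

\begin{remark}\label{rem:strict}
Suppose that $F_1^s\le_{\rm st}F_0^s$ in every state, as in all our examples. In a reversal, $\ell$ can then be chosen so that both extreme planners \emph{strictly} prefer $\bg^*$. Indeed, both prefer it weakly for every convex $\ell$. For the planner who trusts the benchmark, this follows from \eqref{eq:sigma} by coupling $F_1^s$ below $F_0^s$. For the fully ambiguous planner, it follows by exchanging the first two coordinates at random.

Both preferences are strict for $\ell(y)=y^2$. In the first case, $\int(\sum_ix_i)^2\d\sigma^s$ is twice the squared difference of the means. In the second, the exchanged coordinates have the same law but are not almost surely equal, so the comonotonic coupling is strictly worse. Both criteria are additive in convex $\ell$, since the comonotonic coupling is a common worst case. It therefore suffices to add $\delta(y-n\min I)_+^2$ to $\ell$, which preserves the reversal for small $\delta>0$.
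\end{remark}

\begin{theorem}\label{th:char}
For a generator $\phi$, the following are equivalent:
\begin{enumerate}[(i)]
\item $\kappa$ is absolutely monotone on $(-\infty,b)$;
\item $\D^r_{\rm sum}(\bg)\icx\D^r_{\rm sum}(\bt)$ for every $n$, every technology satisfying Assumption \ref{as:sc}, all $\bt\le_m\bg$ and all $r$;
\item $V_\ell(\bg)\le V_\ell(\bt)$ for every $n$, every technology satisfying Assumption \ref{as:sc}, all $\bt\le_m\bg$ and all increasing convex $\ell$.
\end{enumerate}
If (i) fails, then a technology with finitely many loss levels that satisfies Assumption \ref{as:sc} admits a reversal.
\end{theorem}

The proof is in the appendix. To obtain necessity, we let protection matter only in a rare state, and we design the other states so that they absorb the marginal constraints. The ranking of $\bg^*$ and $\bt^*$ then reveals the sign of a prescribed even-order difference of $g$. The appearance of absolute monotonicity resembles the theorem of \cite{S42} on functions that preserve positive definiteness.

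The construction uses several hazard states. For the most common family of divergences, these are not needed. Let $\phi_\beta$, $\beta\in\R$, be the power generator, defined by $\phi_\beta''(t)=t^{\beta-2}$. For $\beta>0$, its balls are those of the R\'enyi divergence of order $\beta$.

\begin{theorem}\label{th:power}
Let $\phi=\phi_\beta$. Each of the statements (ii) and (iii) in Theorem \ref{th:char}, restricted to independent benchmarks, holds if and only if $\beta\le1$. For every $\beta>1$, a one-state technology satisfying Assumption \ref{as:sc} admits a reversal.
\end{theorem}

Table \ref{tab} applies Theorem \ref{th:char} to some standard divergences.

\begin{table}[h]
\centering\small
\begin{tabular}{l|c|c|c}
Divergence&$\phi(t)$&$\kappa(z)$&Conflict persists\\\hline
Relative entropy&$t\log t-t+1$&$e^z$&yes\\
Reverse entropy&$t-1-\log t$&$(1-z)^{-1}$&yes\\
Hellinger&$2(\sqrt t-1)^2$&$(1-z/2)^{-2}$&yes\\
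Jensen--Shannon&$t\log t-(1+t)\log\frac{1+t}2$&$\sum_{k\ge1}2^{-k}e^{kz}$&yes\\
Pearson&$(t-1)^2/2$&$(1+z)_+$&no\\
Triangular&$(t-1)^2/(t+1)$&$(2(1-z)^{-1/2}-1)_+$&no\\
Jeffreys&$(t-1)\log t$&see text&no
\end{tabular}
\caption{Persistence of the conflict under Assumption \ref{as:sc}}\label{tab}
\end{table}

The Pearson and triangular divergences fail because \eqref{eq:bern} requires $\kappa>0$. For the Jeffreys divergence, $b=\infty$ and $(1+\kappa)\kappa'=\kappa^2$. Under \eqref{eq:bern}, $\kappa$ would be a nonconstant entire solution of this equation. Such a solution cannot take the value $-1$, and comparing orders of vanishing shows that it has no zero. This contradicts Picard's theorem. Thus relative entropy and its reverse both preserve the conflict, but their sum does not.

\section{The Keeney model}\label{sec:keeney}

Suppose now that each loss is $0$ for survival or $1$ for death. Assumption \ref{as:sc} then says that protection does not raise the probability of death in any state. The model of \cite{K80} has one state, with $F_1=\delta_0$ and $F_0=\delta_1$.

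\begin{theorem}\label{th:keeney}
Let $\phi$ be any generator.
\begin{enumerate}[(i)]
\item For binary losses satisfying Assumption \ref{as:sc}, all conclusions of Theorem \ref{th:persist} hold.
\item In the Keeney model, a function $\ell:\{0,1,\dots\}\to\R$ satisfies $V_\ell(\bg)\le V_\ell(\bt)$ for all $n$ and all $\bt\le_m\bg$ if and only if it is discretely convex.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Absolute monotonicity was used only for \eqref{eq:block}. Here we may take $A=\delta_0$ and $B=\delta_1$, up to a common factor. Supermodularity gives $\int z\d(A'\otimes B')\ge Tz(0,1)$. Since $g$ is increasing and convex, \eqref{eq:block} follows from Jensen's inequality.

(ii) Sufficiency follows from (i). For necessity, we use the allocations from the proof of Theorem 5 in \cite{BLMW26}. Suppose that $\Delta_1^2\ell(m)<0$, and take $n=m+2$, $\bg=(1,0,0,\dots,0)$ and $\bt=(\frac12,\frac12,0,\dots,0)$. Then $V_\ell(\bg)=\ell(m+1)$. Writing $p$ for the probability that the first two individuals both die, we have
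$$V_\ell(\bt)=\ell(m+1)+\max_{p\in[0,1/2]}\Big\{p\,\Delta_1^2\ell(m)-\frac{\phi(4p)+\phi(2-4p)}2\Big\}.$$
The first term in braces is negative unless $p=0$, and the penalty is positive unless $p=1/4$. Hence $V_\ell(\bt)<V_\ell(\bg)$.
\end{proof}

Under full ambiguity, a worst-case planner weakly prefers the less equitable allocation whatever her disutility \citep[Theorem 5]{BLMW26}. Part (ii) shows that any positive confidence in independence, however small, makes catastrophe aversion necessary for this preference.

\section{Further discussion on protection technologies}\label{sec:further}

By Remark \ref{rem:strict}, stochastic dominance is enough to make both extreme planners prefer $\bg^*$. It is not enough between the extremes, for any generator.

\begin{proposition}\label{prop:st}
For every generator, there is a one-state technology with five loss levels and $F_1\le_{\rm st}F_0$ that admits a reversal with $n=2$. Specifically, fix $a\in(0,b)$ and let $\ell(y)=a(y+(|y|-1)_+)$,
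$$F_1=(1-2p)\delta_0+p\delta_{-2}+p\delta_1,\qquad F_0=(1-2p)\delta_0+p\delta_{-1}+p\delta_2.$$
Then, as $p\downarrow0$,
$$V_\ell(\bt^*)-V_\ell(\bg^*)=-\frac{p^2}2\big(g(0)-2g(-a)+g(-2a)\big)+o(p^2).$$
\end{proposition}

For relative entropy, the leading term is $-p^2(1-e^{-a})^2/2$. In this example, protection acts separately on mild and on severe losses. For relative entropy, every finitely supported departure from single crossing leads to a reversal in a suitable environment.

\begin{proposition}\label{prop:kl}
Let $D_\phi$ be relative entropy, and let $F_1\le_{\rm st}F_0$ have finite support. Then $(F_1,F_0)$ is single crossing if and only if no technology consisting of this state and neutral states admits a reversal.
\end{proposition}

\section{Conclusion}

A conflict with equity that holds both under independence and under full ambiguity need not hold for a planner with partial confidence. For affine protection and convex disutility, it always survives with binary losses. Under single crossing, it survives for all conditionally independent benchmarks exactly when $(\phi^*)'$ is absolutely monotone. Under stochastic dominance alone, it can fail for every generator.

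Two questions remain. For independent benchmarks, we have shown that absolute monotonicity is sufficient, but we have proved its necessity only within the power family. Also, our reversals rely on rare losses, and they do not indicate how large the gain from equity can be in a calibrated model.

{\small
\begin{thebibliography}{99}
\bibitem[Ben-Tal and Teboulle(2007)]{BT07} Ben-Tal, A. and Teboulle, M. (2007). An old-new concept of convex risk measures: The optimized certainty equivalent. \emph{Mathematical Finance}, 17, 449--476.
\bibitem[Bernard et al.(2018)]{BRT18} Bernard, C., Rheinberger, C. M. and Treich, N. (2018). Catastrophe aversion and risk equity in an interdependent world. \emph{Management Science}, 64, 4490--4504.
\bibitem[Blanchet et al.(2026)]{BLMW26} Blanchet, J., Liu, Y., Mao, T. and Wang, R. (2026). Equity and aggregate ambiguity. arXiv:2611.26197.
\bibitem[Caball\'e and Pomansky(1996)]{CP96} Caball\'e, J. and Pomansky, A. (1996). Mixed risk aversion. \emph{Journal of Economic Theory}, 71, 485--513.
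\bibitem[Chen et al.(2022)]{CLLW22} Chen, Y., Liu, P., Liu, Y. and Wang, R. (2022). Ordering and inequalities for mixtures on risk aggregation. \emph{Mathematical Finance}, 32, 421--451.
\bibitem[Feydy et al.(2019)]{F19} Feydy, J., S\'ejourn\'e, T., Vialard, F.-X., Amari, S., Trouv\'e, A. and Peyr\'e, G. (2019). Interpolating between optimal transport and MMD using Sinkhorn divergences. \emph{AISTATS}. arXiv:1810.08278.
\bibitem[Glasserman and Yang(2018)]{GY18} Glasserman, P. and Yang, L. (2018). Bounding wrong-way risk in CVA calculation. \emph{Mathematical Finance}, 28, 268--305.
\bibitem[Hansen and Sargent(2001)]{HS01} Hansen, L. P. and Sargent, T. J. (2001). Robust control and model uncertainty. \emph{American Economic Review}, 91(2), 60--66.
\bibitem[Hoeffding(1956)]{H56} Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. \emph{Annals of Mathematical Statistics}, 27, 713--721.
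\bibitem[Karlin(1968)]{K68} Karlin, S. (1968). \emph{Total Positivity}. Stanford University Press.
\bibitem[Keeney(1980)]{K80} Keeney, R. L. (1980). Equity and public risk. \emph{Operations Research}, 28, 527--534.
\bibitem[Liero et al.(2018)]{LMS18} Liero, M., Mielke, A. and Savar\'e, G. (2018). Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures. \emph{Inventiones Mathematicae}, 211, 969--1117.
\bibitem[Liu and Liu(2026)]{LL26} Liu, P. and Liu, Y. (2026). Portfolio diversification and concentration under dependence uncertainty: A majorization approach. arXiv:2609.04496.
\bibitem[Maccheroni et al.(2006)]{MMR06} Maccheroni, F., Marinacci, M. and Rustichini, A. (2006). Ambiguity aversion, robustness, and the variational representation of preferences. \emph{Econometrica}, 74, 1447--1498.
\bibitem[Marshall et al.(2011)]{MOA11} Marshall, A. W., Olkin, I. and Arnold, B. C. (2011). \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed. Springer.
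\bibitem[Schoenberg(1942)]{S42} Schoenberg, I. J. (1942). Positive definite functions on spheres. \emph{Duke Mathematical Journal}, 9, 96--108.
\bibitem[Sion(1958)]{S58} Sion, M. (1958). On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8, 171--176.
\bibitem[Widder(1941)]{W41} Widder, D. V. (1941). \emph{The Laplace Transform}. Princeton University Press.
\end{thebibliography}
}

\appendix
\section{Additional proofs}\label{sec:app}

In this appendix, losses lie in a finite set $E$. To produce a reversal, it suffices to show $W_z(P_{\bt^*})<W_z(P_{\bg^*})$ for a function
\begin{equation}\label{eq:form}
z(\x)=\psi\Big(\sum_ix_i\Big)+\sum_iu(x_i),
\end{equation}
where $\psi$ is convex and Lipschitz and $u:E\to\R$ is arbitrary. Indeed, adding a linear function to $\psi$ gives an increasing convex $\ell$. The difference between $\ell(\sum_ix_i)$ and $z$ has the form $\sum_iv(x_i)$, and its expectation depends only on total resources.

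We first record a bound on $W_z$. Fix $o\in E$, and call the set of points of $E^n$ with at most one coordinate different from $o$ the \emph{cross} at $o$. Given a law $P$ and a function $z<b$, let $e_i$ be the $i$th marginal of the signed measure $(1-\kappa(z))P$. Define a signed measure $R$ on the cross as follows. The point whose $i$th coordinate is $x\ne o$ receives mass $e_i(x)$, and the center receives mass $e_1(o)-\sum_{i\ge2}\sum_{x\ne o}e_i(x)$. Since all $e_i$ have the same total mass, $R$ has marginals $e_1,\dots,e_n$.

\begin{lemma}\label{lem:cert}
We have $W_z(P)\le\int g(z)\d P$. If $|R(\x)|<\kappa(z(\x))P(\x)$ whenever $R(\x)\ne0$, then also
$$W_z(P)\ge\int g(z)\d P-\sum_{\x:R(\x)\ne0}P(\x)\,\rho\Big(\kappa(z(\x)),\frac{R(\x)}{P(\x)}\Big),$$
where $\rho(t,h)=\phi(t+h)-\phi(t)-h\phi'(t)$.
\end{lemma}

\begin{proof}
The upper bound follows from \eqref{eq:dual}. For the lower bound, use $Q=\kappa(z)P+R\in\Pi(P)$. We have $z\kappa(z)-\phi(\kappa(z))=g(z)$ everywhere, and $z=\phi'(\kappa(z))$ wherever $R\ne0$.
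\end{proof}

We call the sum in Lemma \ref{lem:cert} the \emph{correction cost}.

\begin{proof}[Proof of Proposition \ref{prop:st}]
Let $z(x,y)=\ell(x+y)-\ell(x)-\ell(y)$ on $\{-2,\dots,2\}^2$. It equals $0$ if $xy=0$, equals $a$ if $xy>0$, and equals $-a(|x|+|y|-2)$ if $xy<0$. Use the cross at $0$, on which $\kappa(z)=1$. For either allocation, $R=O(p^2)$, and for small $p$ it is supported on points of probability at least $p/4$. Since $\rho(1,h)=o(h)$, the correction cost is $o(p^2)$. By \eqref{eq:sigma},
$$V_\ell(\bt^*)-V_\ell(\bg^*)=\frac{p^2}4\int g(z)\d(\delta_{-1}-\delta_{-2}+\delta_2-\delta_1)^{\otimes2}+o(p^2).$$
The terms with $xy>0$ cancel, and those with $xy<0$ give the stated formula. Its leading term is negative because $g$ is convex, and strictly convex near $0$.
\end{proof}

The next lemma constructs neutral states that absorb the marginal constraints.

\begin{lemma}\label{lem:embed}
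Let $n\ge3$ and $\zeta>0$ satisfy $3\zeta<b$ and $\kappa(3\zeta)<2^{n-2}$. Let $F_0,F_1$ be laws on a finite set $E_0\subset[-1,1]$, with $\sigma$ as in \eqref{eq:sigma}. Let $u:E_0\to[-\zeta,\zeta]$ satisfy $n\max u<b$. Suppose that, for some convex Lipschitz $\psi_0$ and all small $\delta>0$,
\begin{equation}\label{eq:neg}
\int g\Big(\sum_iu(x_i)+\delta\psi_0\Big(\sum_ix_i\Big)\Big)\d\sigma<0.
\end{equation}
Then some finitely supported technology consisting of this state and neutral states admits a reversal.
\end{lemma}

\begin{proof}
\emph{Step 1: the disutility.} For $L>1$, let $E=E_0\cup\{-L,L\}$ and $u(\pm L)=2\zeta/(n-1)$. Put $\chi(y)=(|y|-1)_+/\sqrt L$ and
$$J(\x)=\frac1n\sum_i\chi(x_i)-\chi\Big(\frac1n\sum_ix_i\Big)\ge0.$$
Define
$$z(\x)=\sum_iu(x_i)-J(\x)+\delta\psi_0\Big(\sum_ix_i\Big).$$
This function has the form \eqref{eq:form}, and $J=0$ on $E_0^n$.

If $\x$ does not contain both $L$ and $-L$, then $J(\x)\le2/\sqrt L$. This holds because $\chi$ is within $1/\sqrt L$ of a linear function on each of $[-1,\infty)$ and $(-\infty,1]$. If $\x$ contains $k\ge1$ copies of $L$ and $l\ge1$ copies of $-L$, then
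$$\sqrt L\,J(\x)\ge\frac{(k+l)(L-1)-|k-l|L}{n}\ge\frac{2L}n-1.$$
Let $m_0=(\delta_{-L}+\delta_L)/2$. Taking $L$ large and then $\delta$ small, we obtain \eqref{eq:neg} together with:
\begin{enumerate}[(a)]
\item $z<b$ on $E^n$;
\item $z(-L,\dots,-L)>0$, and $z(x,L,\dots,L)>0$ for $x\in E_0\cup\{L\}$;
\item $\int\kappa(z(x,\cdot))\d m_0^{\otimes(n-1)}<1$ for all $x\in E$.
\end{enumerate}
It is enough to check these strict inequalities at $\delta=0$. For (a), $\sum_iu(x_i)\le\max\{n\max_{E_0}u,3\zeta\}$. The values in (b) have limits at least $\zeta$ as $L\to\infty$. In (c), only the two constant configurations of the last $n-1$ coordinates contribute in the limit, so the limit is at most $2^{2-n}\kappa(3\zeta)<1$.

\emph{Step 2: the neutral states.} For a law $m$ on $E$, let $e_m\in\R^E$ be the common marginal of $(\kappa(z)-1)m^{\otimes n}$:
$$e_m(x)=m(x)\Big(\int\kappa(z(x,\cdot))\d m^{\otimes(n-1)}-1\Big).$$
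We claim that these vectors generate $\R^E$ as a convex cone. By (b), the choices $m=\delta_{\pm L}$ give positive multiples of $\delta_{\pm L}$. By (c), $e_{m_0}$ is negative at both $\pm L$, and it is zero elsewhere. Hence the cone contains the plane spanned by $\delta_{\pm L}$. Now let $x\in E_0$ and let $\eta>0$ be small. By (b), $e_m(x)>0$ for $m=(1-\eta)\delta_L+\eta\delta_x$. By (c), $e_m(x)<0$ for $m=(1-\eta)m_0+\eta\delta_x$. Both vectors are supported on $\{x,-L,L\}$, so the cone contains $\pm\delta_x$. This proves the claim.

Apply the claim to $-e_m$ with $m$ uniform on $E$, and normalize. We obtain a finite mixture $P^0=\sum_s\lambda_sm_s^{\otimes n}$ with full support such that $(\kappa(z)-1)P^0$ has zero marginals.

\emph{Step 3: the reversal.} Give probability $(1-\varepsilon)\lambda_s$ to the neutral state with law $m_s$, and probability $\varepsilon$ to the given state. Apply Lemma \ref{lem:cert} to $P_{\bg^*}$ with the cross at $L$. Each $e_i$ is $\varepsilon$ times a fixed signed measure on $E_0$. Thus $R=O(\varepsilon)$, and by (b) and symmetry it is supported where $\kappa(z)>1$. Since $P^0$ has full support and $\phi$ is differentiable, the correction cost is $o(\varepsilon)$. By \eqref{eq:sigma} and \eqref{eq:neg},
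$$W_z(P_{\bt^*})-W_z(P_{\bg^*})\le\frac\varepsilon4\int g(z)\d\sigma+o(\varepsilon)<0$$
for small $\varepsilon>0$.
\end{proof}

\begin{lemma}\label{lem:diff}
Suppose that for every $j\ge1$ and every $[t_0,t_1]\subset(-\infty,b)$, there are a bounded random variable $N\ge0$ and $h_0>0$ such that $\E[\Delta_h^{2j}g(t+hN)]\ge0$ for $t\in[t_0,t_1]$ and $h\in(0,h_0)$. Then $\kappa$ is absolutely monotone.
\end{lemma}

\begin{proof}
Let $g_\eta$ be the convolution of $g$ with a smooth probability density supported on $[0,\eta]$. Convolve the assumed inequality, divide by $h^{2j}$ and let $h\downarrow0$. This gives $g_\eta^{(2j)}\ge0$ on $(-\infty,b)$ for all $j\ge1$. In particular, each $g_\eta^{(2j)}$ is convex. It is also bounded on $(-\infty,0]$, where $g$ is $1$-Lipschitz, so it is increasing. Together with $g_\eta'\ge0$, this shows that $g_\eta'$ is absolutely monotone. As $\eta\downarrow0$, $g_\eta'$ converges pointwise to $\kappa$. Hence all differences of $\kappa$ are nonnegative, and Bernstein's theorem applies.
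\end{proof}

The next two proofs use the following laws. Given $j\ge1$, let $y_0,\dots,y_j\in(-1,1)$ be distinct, with $y_k<0$ for even $k$ and $y_k>0$ for odd $k$. Put
\begin{equation}\label{eq:AB}
\omega_k=2^{1-j}\binom jk,\qquad A=\sum_{k\text{ even}}\omega_k\delta_{y_k},\qquad B=\sum_{k\text{ odd}}\omega_k\delta_{y_k}.
\end{equation}
Then $A$ and $B$ are probability measures, $(A,B)$ is single crossing, and for any function $f$,
\begin{equation}\label{eq:binom}
\sum_{k,l}(-1)^{k+l}\omega_k\omega_lf(t+(k+l)h)=4^{1-j}\Delta_h^{2j}f(t).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:char}]
Theorem \ref{th:persist} gives (i)$\Rightarrow$(ii). For (ii)$\Rightarrow$(iii), take any $Q\in\Pi(P_{\bg})$ of finite divergence and apply (ii) with $r=D_\phi(Q\|P_{\bg})$. It remains to show that (i) holds if no finitely supported technology satisfying Assumption \ref{as:sc} admits a reversal.

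Fix $j\ge1$, $[t_0,t_1]\subset(-\infty,b)$ and $\zeta\in(0,b/3)$. Choose $n\ge3$ such that $\kappa(3\zeta)<2^{n-2}$ and $\max\{|t_0|,|t_1|\}\le n\zeta/2$. Let $h>0$ satisfy $jh\le\zeta/2$ and $t_1+njh<b$. Take $F_1=A$ and $F_0=B$ from \eqref{eq:AB}. For $t\in[t_0,t_1]$, set $u(y_k)=t/n+kh$, so that $|u|\le\zeta$ and $n\max u<b$. Under $F_{1/2}$ the index $k$ is binomial with parameters $j$ and $1/2$. Hence \eqref{eq:binom} gives
$$\int g\Big(\sum_iu(x_i)\Big)\d\sigma=4^{1-j}\,\E[\Delta_h^{2j}g(t+hN)],$$
where $N$ is binomial with parameters $j(n-2)$ and $1/2$. If this were negative, Lemma \ref{lem:embed} with $\psi_0=0$ would give a reversal. So it is nonnegative, and Lemma \ref{lem:diff} yields (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:power}]
For $\beta=1$ we have $\kappa(z)=e^z$, and for $\beta<1$ we have $\kappa(z)=(1-(1-\beta)z)^{-1/(1-\beta)}$. These functions are absolutely monotone, so Theorem \ref{th:persist} applies. As before, (ii) implies (iii). It remains to construct a one-state reversal for $\beta>1$. Put $q=1/(\beta-1)$ and $f(t)=t_+^{q+1}$. Then $b=\infty$ and
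$$\kappa(z)=(1+z/q)_+^q,\qquad g(z)=\frac q{q+1}\big(f(1+z/q)-1\big).$$

\emph{Step 1: a negative difference.} Since $\kappa$ has zeros, it is not absolutely monotone. By Lemma \ref{lem:diff} with $N=0$ and the homogeneity of $f$, there are $j\ge1$ and $t\in\R$ with $\Delta_1^{2j}f(t)<0$. Choose $h>0$ so small that $u_k=1/4+h(t/2+k)$ lies in $(0,1/2)$ for $k=0,\dots,j$. By \eqref{eq:binom},
$$\Gamma:=\sum_{k,l}(-1)^{k+l}\omega_k\omega_lf(u_k+u_l-\tfrac12)<0.$$
None of these quantities depends on $n$.

\emph{Step 2: the technology.} Let $n>\max\{5,2\cdot4^q\}$ and $C=(\delta_{-1}+\delta_1)/2$. Let $S_m$ denote a sum of $m$ independent variables with law $C$. Define
$$\psi(y)=(|y|-n+3)_+-\tfrac12,\qquad M=\E[\psi(S_n)_+^q]=2^{1-n-q}(5^q+n).$$
The function $\Psi_k(y)=\E[(\psi(S_{n-1}+y)+u_k)_+^q]$ is even and continuous. It satisfies
$$\Psi_k(1)=\E[(\psi(S_n)+u_k)_+^q]>M,\qquad\Psi_k(0)=2^{2-n}(\tfrac32+u_k)^q<M.$$
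Choose $y_k$ with $0<|y_k|<1$ and $\Psi_k(y_k)=M$, negative for even $k$ and positive for odd $k$. These points are distinct, because the expectation defining $\Psi_k$ is strictly increasing in $u_k$ wherever it is positive. With $A,B$ as in \eqref{eq:AB}, let
$$F_1=(1-p)C+pA,\qquad F_0=(1-p)C+pB.$$
This technology satisfies Assumption \ref{as:sc}. Put $E=\{-1,1,y_0,\dots,y_j\}$, $u(\pm1)=0$, $u(y_k)=u_k$, $K=M^{-1/q}$, and
$$w(\x)=\psi\Big(\sum_ix_i\Big)+\sum_iu(x_i),\qquad z=q(Kw-1).$$
Then $z$ has the form \eqref{eq:form} and $\kappa(z)=w_+^q/M$. By construction,
\begin{equation}\label{eq:bal}
\int\kappa(z(x,\cdot))\d C^{\otimes(n-1)}=1\qquad\text{for all }x\in E.
\end{equation}

\emph{Step 3: the gain.} For fixed $n$ and $p\downarrow0$, \eqref{eq:sigma} gives
$$\int g(z)\d P_{\bt^*}-\int g(z)\d P_{\bg^*}=\frac{qK^{q+1}}{4(q+1)}\,\Gamma_n\,p^2+o(p^2),$$
where
$$\Gamma_n=\sum_{k,l}(-1)^{k+l}\omega_k\omega_l\,\E[f(\psi(S_{n-2}+y_k+y_l)+u_k+u_l)].$$
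In this expectation, the value of $\psi$ is at most $5/2$, and it equals $-1/2$ unless $|S_{n-2}|>n-5$. Therefore $\Gamma_n\to\Gamma$ as $n\to\infty$.

\emph{Step 4: the correction cost.} Keep $n$ fixed, and apply Lemma \ref{lem:cert} to $P=P_{\bg^*}$ with the cross at $1$. On this cross, $w\ge1/2$. By \eqref{eq:bal}, $e_i(y_k)=O(p^2)$, and this mass is zero unless $F_{\gamma^*_i}(\{y_k\})>0$. In the latter case, the corresponding point of the cross has probability of order $p$. These points therefore contribute $O(p^3)$ to the cost.

To bound $e_i(\pm1)$, split according to the number of other coordinates outside $\{-1,1\}$. If there are none, the contribution is zero by \eqref{eq:bal}. There is exactly one with probability at most $np$. In that case, the conditional mean of $\kappa(z)$ lies in $[0,2]$, by \eqref{eq:bal} applied to that coordinate. The remaining cases contribute $O(p^2)$. Thus $|e_i(\pm1)|\le np/2+O(p^2)$.

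It follows that, for small $p$, $|R|\le n^2p$ at the other $n+1$ points of the cross. At these points, $P(\x)\to2^{-n}$, $w\in\{1/2,5/2\}$, and $\phi''(\kappa(z))=(Kw)^{1-q}$. So the condition of Lemma \ref{lem:cert} holds for small $p$. By Taylor's formula, the cost is at most $c_qn^52^nK^{1-q}p^2+o(p^2)$, where $c_q$ depends only on $q$.

Combining the two estimates and using $K^{-q}=M$, we get
$$\limsup_{p\downarrow0}\frac{W_z(P_{\bt^*})-W_z(P_{\bg^*})}{K^{q+1}p^2}\le\frac{q\,\Gamma_n}{4(q+1)}+c_qn^52^nM^2.$$
The last term is $O(n^72^{-n})$. Hence the right side is negative for large $n$, and a small $p$ gives a reversal.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:kl}]
Single crossing excludes reversals by Theorem \ref{th:persist}. Suppose that it fails. After rescaling losses, both laws are supported on a finite set $E_0\subset[-1,1]$. Let $\nu=F_0-F_1$. By stochastic dominance, the lowest atom of $\nu$ is negative. Since single crossing fails, $\nu$ has a positive atom to the left of a negative one. Hence $\nu$ has signs $-,+,-$ at three increasing points.

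The vectors $\nu(\{x\})(1,x)$ at these three points span $\R^2$ and have a vanishing combination with strictly positive coefficients. They therefore represent every vector in $\R^2$ with strictly positive coefficients. Setting $u=0$ at the other points, we find $u:E_0\to\R$ with
$$\int e^{u(x)}\nu(\mathrm dx)=\int xe^{u(x)}\nu(\mathrm dx)=0.$$
Take $\zeta>\max|u|$ and $n\ge3$ with $e^{3\zeta}<2^{n-2}$. The finitely supported signed measure
$$\pi=(e^u\nu)^{*2}*(e^uF_{1/2})^{*(n-2)}$$
is nonzero, and it annihilates all polynomials of degree at most three. Thus $k\mapsto\int(y-k)_+\pi(\mathrm dy)$ is continuous, compactly supported and not identically zero. Its integral is $\frac12\int y^2\pi(\mathrm dy)=0$, so it is negative at some $k$. Put $\psi_0(y)=(y-k)_+$. Since $g(z)=e^z-1$ and $\sigma$ has mass zero, the integral in \eqref{eq:neg} equals
$$\int e^{\delta\psi_0}\d\pi=\delta\int\psi_0\d\pi+O(\delta^2),$$
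which is negative for small $\delta>0$. Lemma \ref{lem:embed} gives a reversal.
\end{proof}

\end{document}
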